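# Dimension-Free Rank Bounds for Stably Feasible Semidefinite Programs with Sparse Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the rank needed to satisfy the constraints of a semidefinite program exactly, in terms of local sparsity and conditioning alone. Suppose that each row index occurs in at most $\Delta$ constraints, or that the constraint matrices share a pattern with at most $\Delta$ entries per row. Suppose also that the constraints keep a uniformly bounded solution when their entries change by a relative amount at most $\tau<1$. Then some feasible matrix has rank at most $\lceil\Delta(1+1/\tau)\rceil$, whatever the order of the matrices, the number of constraints or the treewidth. With that many columns in the factorization $X=RR^T$, every second-order critical point of the least-squares residual is an exact solution. No genericity or smoothness of the factored feasible set is assumed. For $\Delta\ge5$ and $\tau<1/2$, the rank bound is optimal up to an absolute constant.

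For a sparse pattern, bounded diagonal and a fixed Slater margin, exactly feasible matrices of rank $k$ come within $O(1/k)$ of the optimal value of any normalized objective. This rate is also optimal. Under explicit margin assumptions, two algorithms compute feasible factors. One converges linearly, and the other compresses a given factored solution in nearly linear time.

# Chapter 1. Low-Rank Semidefinite Programming

Rank bounds are nearly as old as semidefinite programming. Barvinok [1] and Pataki [17] showed that a feasible program with $m$ constraints has a feasible matrix of rank at most $\sqrt{2m}$. For sparse data the rank can be bounded through the treewidth [11, 20], although a graph of degree three may have treewidth proportional to its order $n$.

Smaller ranks usually cost accuracy. Random projection reaches rank $O(\log m)$ by violating every constraint a little [19], and constant rank by also abandoning a fraction of the constraints [18]. Exact results of constant rank are known in special situations. Examples are orthogonal representations of graphs [12], and the rank-one criterion of Barvinok and Rudelson [2], whose hypothesis forces $m=O(\sqrt n)$.

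The square root reappears in the factored approach of Burer and Monteiro [4]. For a generic objective and a smooth factored feasible set, about $\sqrt{2m}$ columns make second-order points optimal [3], and fewer may not [21]. Mei, Misiakiewicz, Montanari and Oliveira [13] proved that $k$ columns leave a gap of only $O(1/k)$ when the constraints fix the diagonal, or the diagonal blocks, to the identity. Feasibility is trivial in that setting.

Our starting point is the thesis of Kruk [10], which seeks accurate solutions by least squares while respecting sparsity. It leaves two related difficulties. In its Section 4.2, the sparsity of the data passes to the dual slack but not to the primal matrix. In its Section 5.2, the duality gap of a quadratically constrained program is traced to the failure of the second-order conditions to make the Hessian of the Lagrangean semidefinite. The nullspace step proposed there may lose feasibility.

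The main objective here is to remove the first difficulty by quantifying the second. We prove that, at a second-order point with $k$ columns, the Hessian of the Lagrangean becomes semidefinite after a componentwise relative perturbation of size $O(\Delta/k)$. The main result, Theorem 2.3.2, turns this into exact feasibility. Theorem 2.4.2 makes it explicit for sparse patterns, and Theorem 4.2.1 gives matching lower bounds.

The device of testing the Hessian on directions projected row by row comes from [13], where the test matrices are automatically feasible. They are not feasible for general constraints, and Sections 2.3 and 2.4 deal with this.

## 1.1 Standard Problem and Degree

The problem is
$$v^*=\inf\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\succeq0\},\qquad \mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m, \tag{1.1}$$
with symmetric matrices of order $n$. Its factored form replaces $X$ by $RR^T$, where $R\in\mathbb R^{n\times k}$. Norms are Euclidean or Frobenius, $J$ is the all-ones matrix, and $\circ$ is the entrywise product, which preserves semidefiniteness. The diagonal part of $X$ is $\operatorname{Diag}(X)$.

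The constraints have *degree at most* $\Delta$, a positive integer, if
$$\dim\operatorname{span}\{A_1e_j,\dots,A_me_j\}\le\Delta,\qquad 1\le j\le n. \tag{1.2}$$
Nothing is required of $C$. Condition (1.2) holds in two common cases.

- For each $j$, at most $\Delta$ of the $A_i$ have a nonzero row $j$. Individual constraints may be dense.
- All $A_i$ are supported on a *pattern of degree* $\Delta$. This is a symmetric set $G$ of positions, containing the diagonal, with at most $\Delta$ positions in each row.

The off-diagonal positions of a pattern form a graph. We write $\chi$ for its chromatic number, so that $\chi\le\Delta$.

## 1.2 Damping and Stability

For $0<\tau<1$, define the *damping matrices*
$$\mathcal K_\tau=\{(1-\tau)J+\tau E \mid E\succeq0,\ E_{jl}\ge0,\ E_{jj}=1\}.$$
They are semidefinite, with unit diagonal and entries in $[1-\tau,1]$. The sets $\mathcal K_\tau$ increase with $\tau$.

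We call the constraints *$\tau$-stable with bound $T$* if for every $K\in\mathcal K_\tau$ there is an $X$ with
$$X\succeq0,\qquad \mathcal A(X\circ K)=b,\qquad \operatorname{trace}X\le T. \tag{1.3}$$
They are *$\tau$-stable* if this holds for some $T$.

Since $\langle A_i,X\circ K\rangle=\langle A_i\circ K,X\rangle$, condition (1.3) asks for feasibility after certain relative changes, of size at most $\tau$, in the entries of the $A_i$. The trace bound is automatic when the feasible set is bounded, because $X\circ K$ is feasible and has the same trace as $X$.

The worst optimal value under these changes is
$$v_\tau=\sup_{K\in\mathcal K_\tau}\ \inf\{\langle C,X\circ K\rangle\mid \mathcal A(X\circ K)=b,\ X\succeq0\}.$$

# Chapter 2. Second-Order Points

We first construct many directions in the nullspace of the Jacobian. We then apply them to the Lagrangean and to the least-squares merit function.

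## 2.1 Directions in the Nullspace

Given subspaces $W_1,\dots,W_n$ of $\mathbb R^k$, let $\mathcal N$ be the space of matrices $H\in\mathbb R^{n\times k}$ whose row $h_j$ is orthogonal to $W_j$ for every $j$.

**Lemma 2.1.1** *Let $k\ge\Delta(1+1/\tau)$ and $\dim W_j\le\Delta$ for all $j$. There is a $K\in\mathcal K_\tau$ such that, for every $X\succeq0$, the matrix $X\circ K$ is a finite sum of matrices $HH^T$ with $H\in\mathcal N$.*

**Proof:** Enlarge each $W_j$ to dimension exactly $\Delta$. Let $\Pi_j$ be the orthogonal projection onto it, and let $P_j=I-\Pi_j$. Define
$$K_{jl}=\frac{\operatorname{trace}P_jP_l}{k-\Delta}=\frac{k-2\Delta+\operatorname{trace}\Pi_j\Pi_l}{k-\Delta}. \tag{2.1}$$
The numbers $E_{jl}=\operatorname{trace}(\Pi_j\Pi_l)/\Delta$ form a Gram matrix with unit diagonal and nonnegative entries. We have $K=(1-\tau_0)J+\tau_0E$ with $\tau_0=\Delta/(k-\Delta)\le\tau$. Hence $K\in\mathcal K_\tau$.

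By linearity it suffices to treat $X=uu^T$. For $1\le s\le k$, let $H_s$ have rows $u_jP_je_s/\sqrt{k-\Delta}$. Then $H_s\in\mathcal N$ and
$$\sum_s(H_sH_s^T)_{jl}=\frac{u_ju_l}{k-\Delta}\sum_s\langle P_je_s,P_le_s\rangle=u_ju_lK_{jl}.\qquad\square$$

For a factor $R$, let $\mathcal N(R)$ be the space obtained from
$$W_j=\operatorname{span}\{R^TA_ie_j\mid1\le i\le m\}.$$
By (1.2), these subspaces have dimension at most $\Delta$. For $H\in\mathcal N(R)$ we have $\langle A_iR,H\rangle=\sum_j\langle R^TA_ie_j,h_j\rangle=0$, and therefore
$$\mathcal A(RH^T+HR^T)=0. \tag{2.2}$$
This holds at every $R$, however singular the Jacobian may be.

## 2.2 Hessian of the Lagrangean

A *second-order point* of the factored problem is an $R$ with $\mathcal A(RR^T)=b$ for which some $Z=C-\mathcal A^*(y)$ satisfies
$$ZR=0,\qquad \langle Z,HH^T\rangle\ge0\ \text{ for all $H$ satisfying (2.2)}.$$

**Theorem 2.2.1** *Let the constraints have degree at most $\Delta$, and let $k\ge\Delta(1+1/\tau)$. At every second-order point there is a $K\in\mathcal K_\tau$ with $Z\circ K\succeq0$. Moreover, $\langle C,RR^T\rangle\le v_\tau$.*

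**Proof:** Take $K$ from Lemma 2.1.1 applied to $\mathcal N(R)$. For $X\succeq0$, the number $\langle Z\circ K,X\rangle=\langle Z,X\circ K\rangle$ is a sum of terms $\langle Z,HH^T\rangle$, each nonnegative by (2.2). This proves the first claim.

If also $\mathcal A(X\circ K)=b$, then
$$\langle C,X\circ K\rangle=\langle b,y\rangle+\langle Z,X\circ K\rangle\ge\langle b,y\rangle=\langle C,RR^T\rangle.\qquad\square$$

## 2.3 Merit Function

Multipliers need not exist in the factored problem, and we have not yet shown that it is feasible. We therefore turn to unconstrained functions. The principal one is
$$\varphi(R)=\tfrac12\|\mathcal A(RR^T)-b\|^2.$$
A *second-order critical point* of a function has zero gradient and semidefinite Hessian.

**Lemma 2.3.1** *Let the constraints have degree at most $\Delta$, and let $k\ge\Delta(1+1/\tau)$. Let $\Phi(X)=\langle C,X\rangle+g(\mathcal A(X))$, where $C$ is arbitrary and $g$ is convex and twice continuously differentiable. If $R$ is a second-order critical point of $R\mapsto\Phi(RR^T)$, then some $K\in\mathcal K_\tau$ satisfies*
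$$\Phi(RR^T)\le\Phi(X\circ K)\quad\text{for all }X\succeq0.$$

**Proof:** Let $Z=\nabla\Phi(RR^T)$. Stationarity gives $ZR=0$. For $H\in\mathcal N(R)$, the term containing $\nabla^2g$ vanishes by (2.2), so the second derivative in the direction $H$ is $2\langle Z,HH^T\rangle$. Lemma 2.1.1 then gives $\langle Z,X\circ K\rangle\ge0$ for all $X\succeq0$. By convexity,
$$\Phi(X\circ K)\ge\Phi(RR^T)+\langle Z,X\circ K-RR^T\rangle\ge\Phi(RR^T).\qquad\square$$

**Theorem 2.3.2** *Let the constraints have degree at most $\Delta$ and be $\tau$-stable. Let $k\ge\Delta(1+1/\tau)$.*

1. *Every second-order critical point of $\varphi$ satisfies $\mathcal A(RR^T)=b$.*
2. *Problem (1.1) has a feasible matrix of rank at most $k$.*
3. *If the feasible set is bounded, that matrix can be chosen with objective value at most $v_\tau$.*

**Proof:** For the first part, apply Lemma 2.3.1 to $\varphi$ and take $X$ from (1.3). This gives $\varphi(R)\le0$.

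For the second part, let $R_\lambda$ minimize the coercive function $\varphi(R)+\lambda\|R\|^2$, where $\lambda>0$. By the lemma and (1.3),
$$\varphi(R_\lambda)+\lambda\|R_\lambda\|^2\le\lambda T.$$
The factors $R_\lambda$ are thus bounded, and any limit point as $\lambda\to0$ is a zero of $\varphi$.

For the third part, boundedness implies that $v_\tau$ is finite and that no nonzero $X\succeq0$ has $\mathcal A(X)=0$. Hence $\|\mathcal A(X)\|\ge c\|X\|$ on the cone, for some $c>0$. The functions
$$\Phi_\rho(X)=\langle C,X\rangle+\rho\|\mathcal A(X)-b\|^2,\qquad\rho\ge1,$$
are therefore coercive on the cone. A minimizer $R_\rho$ of $\Phi_\rho(RR^T)$ satisfies
$$\Phi_1(R_\rho R_\rho^T)\le\Phi_\rho(R_\rho R_\rho^T)\le v_\tau.$$
So the $R_\rho$ are bounded, and their residuals tend to zero as $\rho\to\infty$. Any limit point has the required properties. $\square$

Without stability we still obtain componentwise accuracy, with all prescribed zeros and signs preserved.

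**Corollary 2.3.3** *Let $G$ be a pattern of degree $\Delta$, and let $\bar X\succeq0$. There is an $X\succeq0$ of rank at most $\lceil\Delta(1+1/\tau)\rceil$, with the same diagonal as $\bar X$, such that $X_{jl}$ lies between $(1-\tau)\bar X_{jl}$ and $\bar X_{jl}$ for all $(j,l)\in G$.*

**Proof:** Let $I_{jl}$ be the required interval, a single point when $j=l$. Put $\Phi(X)=\sum_{(j,l)\in G}\operatorname{dist}(X_{jl},I_{jl})^4$. The function $\Phi(RR^T)$ is coercive. By Lemma 2.3.1, its minimum is at most $\Phi(\bar X\circ K)=0$. $\square$

For fixed degree, the inner products of unit vectors along the edges of a graph can thus be kept within $\tau$ in dimension $O(1/\tau)$. Random projection gives $O(\tau^{-2}\log n)$.

## 2.4 Sources of Stability

We give two sufficient conditions. The second puts no restriction on the largest eigenvalue. This matters because nearly optimal matrices often have eigenvalues of order $n$.

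To scale the objective, let
$$\|C\|_e=\max\{|\langle C,W\rangle|\mid W\succeq0,\ W_{jj}\le1\}.$$

**Lemma 2.4.1** *Let $\bar X$ be feasible. The constraints are $\tau$-stable with bound $\operatorname{trace}\bar X$ in each of the following cases.*

1. *$\bar X\succ0$ has condition number $\kappa$, and $\tau\le1/(\kappa+1)$.*
2. *The $A_i$ are supported on a pattern with chromatic number $\chi$, the diagonal entries of $\bar X$ are at most $1$, and $\bar X\succeq\tau\chi I$.*

*In the second case, $v_\tau\le\langle C,\bar X\rangle+2\tau\chi\|C\|_e$.*

**Proof:** Fix $K=(1-\tau)J+\tau E\in\mathcal K_\tau$.

In the first case, put $\Lambda=\lambda_{\max}(\bar X)/(1-\tau)$. If $0\preceq X\preceq\Lambda I$, then $0\preceq X\circ E\preceq\Lambda I$. Since $\tau\Lambda\le\lambda_{\min}(\bar X)$, the map
$$X\mapsto(\bar X-\tau X\circ E)/(1-\tau)$$
sends this compact convex set into itself. A fixed point satisfies $X\circ K=\bar X$, which gives (1.3).

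In the second case, fix a proper coloring with $\chi$ colors. Let $B_{jl}=1$ if $j$ and $l$ have the same color, and $B_{jl}=0$ otherwise. Then $B\succeq0$, and $\chi B-J\succeq0$ by the Cauchy–Schwarz inequality.

On the compact convex set $\{X\succeq0\mid\operatorname{Diag}(X)=\operatorname{Diag}(\bar X)\}$, define
$$\Psi(X)=\frac{\bar X-\tau\chi\operatorname{Diag}(\bar X)+\tau\,X\circ E\circ(\chi B-J)}{1-\tau}.$$
The hypotheses give $\Psi(X)\succeq0$. The diagonal is preserved, since $1-\tau\chi+\tau(\chi-1)=1-\tau$. Thus $\Psi$ has a fixed point $X$. Rearranging $X=\Psi(X)$ gives
$$X\circ K=\bar X+\tau\chi\big(X\circ E\circ B-\operatorname{Diag}(\bar X)\big).$$

The matrix in parentheses vanishes on the pattern, which proves (1.3). It is also a difference of two semidefinite matrices with diagonal at most $1$, which proves the bound on $v_\tau$. $\square$

By the first case, a feasible matrix of condition number $\kappa$ can always be replaced by one of rank at most $\lceil(\kappa+2)\Delta\rceil$. The second case yields the following.

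**Theorem 2.4.2** *Let $G$ be a pattern of degree $\Delta$ and chromatic number $\chi$. Let $0<\varepsilon<1$ and $k\ge\Delta(1+\chi/\varepsilon)$.*

1. *Every $\bar X\succeq\varepsilon I$ with diagonal entries at most $1$ agrees exactly on $G$ with a semidefinite matrix of rank at most $k$.*
2. *Suppose that the $A_i$ are supported on $G$, all feasible matrices have diagonal entries at most $1$, and some feasible matrix satisfies $X\succeq\varepsilon I$. Then, for any $C$, some $R\in\mathbb R^{n\times k}$ satisfies*
$$\mathcal A(RR^T)=b,\qquad\langle C,RR^T\rangle\le v^*+\frac{4\Delta\chi}{\varepsilon(k-\Delta)}\|C\|_e.$$
*Every second-order point satisfies the same bound.*

**Proof:** Take $\tau=\Delta/(k-\Delta)\le\varepsilon/\chi$. The first part follows from Lemma 2.4.1 and Theorem 2.3.2, with one constraint for each position of $G$.

For the second part, let $X^*$ be optimal and let $X^0\succeq\varepsilon I$ be feasible. Put $t=\tau\chi/\varepsilon\le1$ and $\bar X=(1-t)X^*+tX^0$. Then $\bar X\succeq\tau\chi I$, so Lemma 2.4.1 gives
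$$v_\tau\le v^*+2t\|C\|_e+2\tau\chi\|C\|_e\le v^*+4t\|C\|_e.$$
Now apply Theorems 2.3.2 and 2.2.1. $\square$

## 2.5 Connectivity

With a few more columns, the set of exact factors is also connected.

**Theorem 2.5.1** *Let the constraints have degree at most $\Delta$ and be $\tau$-stable, with bounded feasible set. Let $q\ge1$ be an integer and $k\ge(\Delta+q)(1+1/\tau)$. Then $\{R\mid\mathcal A(RR^T)=b\}$ is $(q-1)$-connected. In particular, it is path-connected.*

**Proof:** Suppose that the Hessian of $\varphi$ at a critical point $R$ has at most $q$ negative eigenvalues. It is then semidefinite on the orthogonal complement of $q$ matrices $H_1,\dots,H_q$. Add row $j$ of each $H_s$ to the subspace $W_j$ defining $\mathcal N(R)$. The resulting directions satisfy (2.2) and are orthogonal to every $H_s$. The proof of Lemma 2.3.1, with $\Delta+q$ in place of $\Delta$, now gives $\varphi(R)=0$. So every critical point with $\varphi>0$ has at least $q+1$ negative eigenvalues.

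The polynomial $\varphi$ is coercive. For small $\delta>0$, it has no critical value in $(0,\delta]$, and $\{\varphi\le\delta\}$ is homotopy equivalent to $\{\varphi=0\}$ [5]. The remaining critical points form a compact set. A small perturbation near this set makes them nondegenerate, with index still at least $q+1$.

By Morse theory [14], the contractible space $\mathbb R^{n\times k}$ is obtained from $\{\varphi\le\delta\}$, up to homotopy, by attaching cells of dimension at least $q+1$. Such cells do not change $\pi_i$ for $i\le q-1$. $\square$

# Chapter 3. Convergence

We now compute the factors, in exact arithmetic. Both algorithms add a direction $H$ satisfying (2.2) to the current factor. The constraint values then change by $\mathcal A(HH^T)$, while the number of columns stays fixed. Adding a displacement orthogonally so that cross terms vanish is familiar from Nash's isometric embeddings [15].

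## 3.1 Linear Convergence

Algorithm 3.1.1 is a conditional gradient method. In the usual semidefinite version [8], the rank may grow at every step. The rate argument is the classical one for an interior target [6].

**Assumptions 3.1.1**

- The constraints have degree at most $\Delta$, and $\|\mathcal A(X)\|\le L\|X\|$ for all symmetric $X$.
- For some $\gamma>0$, they are $\tau$-stable with bound $T$ for every right-hand side within distance $\gamma$ of $b$.
- The number of columns satisfies $k\ge\Delta(1+1/\tau)$.

**Algorithm 3.1.1** Nullspace conditional gradient

Given $\delta>0$ and any $R$ with $\|R\|^2\le T$, repeat:

1. Set $r=\mathcal A(RR^T)-b$, and stop if $\|r\|\le\delta$. {Residual}
2. Minimize $\langle\mathcal A^*(r),HH^T\rangle$ over $H\in\mathcal N(R)$ with $\|H\|^2\le T$. {One extreme eigenvector}
3. Replace $H$ by $-H$ if $\langle R,H\rangle>0$. {Control the norm}
4. Set $w=\mathcal A(HH^T)-b$ and $\alpha=-\langle r,w\rangle/\|w\|^2$. {Step length}
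5. Set $R=(R+\sqrt\alpha\,H)/\sqrt{1+\alpha}$. {New factor}

**Theorem 3.1.1** *Under Assumptions 3.1.1, each iteration multiplies $\|r\|^2$ by at most $1-\gamma^2/(4L^2T^2)$. With $\delta=0$, the factors reach or converge to an exact solution.*

**Proof:** Take $K$ from Lemma 2.1.1, and take $X$ from (1.3) for the right-hand side $b-\gamma r/\|r\|$. Then $X\circ K=\sum_sH_sH_s^T$, with $H_s\in\mathcal N(R)$ and $\sum_s\|H_s\|^2\le T$. The minimum in step 2 is therefore at most $\langle r,\mathcal A(X\circ K)\rangle$. This means
$$\langle r,w\rangle\le-\gamma\|r\|.$$
In particular, $\|w\|\ge\gamma$ and $0<\alpha\le\|r\|/\gamma$. Stability gives $\|b\|\le LT$, so $\|w\|\le2LT$.

By (2.2), the new residual is $(r+\alpha w)/(1+\alpha)$. Its squared norm is at most
$$\|r\|^2-\frac{\langle r,w\rangle^2}{\|w\|^2}\le\Big(1-\frac{\gamma^2}{4L^2T^2}\Big)\|r\|^2.$$

Step 3 preserves $\|R\|^2\le T$. The factor moves by at most $\sqrt T(\sqrt\alpha+\alpha/2)$, and these distances are summable. $\square$

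Suppose, for example, that the $A_i$ are orthonormal and supported on a pattern of degree $\Delta$. Suppose also that a feasible $\bar X\succeq\varepsilon I$ has diagonal at most $1$. For $\|u\|\le\varepsilon/3$, the matrix $\bar X+\mathcal A^*(u)$ has smallest eigenvalue at least $2\varepsilon/3$ and diagonal at most $4/3$. After rescaling, Lemma 2.4.1 gives the assumptions with
$$L=1,\qquad\gamma=\varepsilon/3,\qquad T=4n/3,\qquad\tau=\varepsilon/(2\chi).$$
An initial residual $r_0$ is then reduced to norm $\delta$ within $\lceil128(n/\varepsilon)^2\ln(\|r_0\|/\delta)\rceil$ iterations. The algorithm does not need to know $\bar X$.

## 3.2 Compression of a Known Solution

When a solution of higher rank is available, eigenvectors can be avoided.

**Theorem 3.2.1** *Let $G$ be a pattern of degree $\Delta$. Let $\bar X=UU^T+\varepsilon I$ have diagonal entries at most $1$, where $0<\varepsilon<1$ and $U\in\mathbb R^{n\times p}$ are given. With probability at least $1/2$, one can compute an $R$ with at most $6\Delta^2/\varepsilon$ columns such that $RR^T=\bar X$ exactly on $G$. The cost is $np\log(2n)\operatorname{poly}(\Delta/\varepsilon)$ arithmetic operations, square roots and Gaussian samples.*

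**Proof:** Set
$$\tau=\frac{\varepsilon}{2\Delta},\qquad k=\lceil\Delta(1+1/\tau)\rceil,\qquad S=\lceil8\tau^{-2}\ln(4n\Delta)\rceil.$$
Start from $R=0\in\mathbb R^{n\times k}$ and perform $S$ rounds. Write $r_j$ and $u_j$ for the rows of $R$ and $U$.

In each round, take $W_j=\operatorname{span}\{r_l\mid(j,l)\in G\}$ and form the $P_j$ of Lemma 2.1.1. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{k\times p}$. Let $H$ have rows $h_j=P_j\Gamma u_j/\sqrt{k-\Delta}$, and add $H/\sqrt S$ to $R$.

The cross terms vanish on $G$. So the final value of $\langle r_j,r_l\rangle$, for $(j,l)\in G$, is the average of the $S$ values $\langle h_j,h_l\rangle$. By (2.1), each of these has conditional mean $K_{jl}\langle u_j,u_l\rangle$, which is within $\tau$ of $\langle u_j,u_l\rangle$.

The deviation $\xi$ from this mean is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $1$. Diagonalizing the form gives $\mathbb E e^{\lambda\xi}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, conditionally on earlier rounds. Taking $\lambda=\pm\tau/4$, the average deviation exceeds $\tau$ in modulus with probability at most $2e^{-S\tau^2/8}$. Hence, with probability at least $1/2$,
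$$|\langle r_j,r_l\rangle-\langle u_j,u_l\rangle|\le2\tau\quad\text{for all }(j,l)\in G.$$

Let $D$ equal $\bar X-RR^T$ on $G$ and zero elsewhere. Its diagonal entries are at least $\varepsilon-2\tau=2\tau(\Delta-1)$, so $D$ is diagonally dominant. It is therefore a sum of matrices $zz^T$, with one vector $z$ supported on each edge and one on each vertex.

Say that two supports conflict if they contain indices $j$ and $l$ with $(j,l)\in G$. Each support conflicts with fewer than $2\Delta^2$ others. Color the supports greedily with $2\Delta^2$ colors, and add the vectors within each color. The cross terms again vanish on $G$, so appending these sums to $R$ as columns gives exact agreement.

There are at most $k+2\Delta^2\le6\Delta^2/\varepsilon$ columns. Each round costs $O(nk(p+\Delta^2))$ operations, and the final correction costs $n\operatorname{poly}(\Delta/\varepsilon)$. $\square$

# Chapter 4. Hard Instances

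The lower bounds all come from one family of patterns.

## 4.1 Construction

We use the existence of bipartite expanders [9]. There is an absolute $c_0>0$ such that, for arbitrarily large $N$, some 3-regular bipartite graph with $N$ vertices on each side satisfies
$$c_0\sum_u\|f(u)-\bar f\|^2\le\sum_{\text{edges }uv}\|f(u)-f(v)\|^2. \tag{4.1}$$
Here $f$ is any map into a Euclidean space, and $\bar f$ is its mean.

Take $N$ copies of this graph, called *clouds*. For each ordered pair $a\ne a'$, add a *cross edge* from left vertex $a'$ of cloud $a$ to right vertex $a$ of cloud $a'$. The resulting graph is bipartite, and each vertex meets at most one cross edge.

**Lemma 4.1.1** *Assign to each vertex an orthogonal projection $\Pi_u$ of rank $d$ in $\mathbb R^k$. Suppose that $\Pi_u\Pi_v=0$ on cross edges, and that the mean of $\|\Pi_u-\Pi_v\|^2$ over cloud edges is at most $4\varepsilon d$, where $\varepsilon\ge1/N$. Then $k\ge c_1d/\varepsilon$, with $c_1=(1+48/c_0)^{-1}$.*

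**Proof:** Let $S_a$ be the sum of $\|\Pi_u-\Pi_v\|^2$ over the edges of cloud $a$. Then $\sum_aS_a\le12N^2\varepsilon d$. By (4.1) and averaging, one of the projections in cloud $a$, say $Q_a$, satisfies
$$\sum_{u\text{ in cloud }a}\|\Pi_u-Q_a\|^2\le2S_a/c_0.$$

If the cross edge $uv$ joins clouds $a$ and $a'$, then $Q_aQ_{a'}=(Q_a-\Pi_u)Q_{a'}+\Pi_u(Q_{a'}-\Pi_v)$. Consequently,
$$\operatorname{trace}Q_aQ_{a'}=\|Q_aQ_{a'}\|^2\le2\|Q_a-\Pi_u\|^2+2\|Q_{a'}-\Pi_v\|^2.$$
Summing over the cross edges gives $\sum_{a\ne a'}\operatorname{trace}Q_aQ_{a'}\le48N^2\varepsilon d/c_0$.

The matrix $\sum_aQ_a$ has order $k$ and trace $Nd$. Hence
$$\frac{(Nd)^2}{k}\le\Big\|\sum_aQ_a\Big\|^2\le Nd+\frac{48N^2\varepsilon d}{c_0}\le\frac{N^2\varepsilon d}{c_1}.\qquad\square$$

## 4.2 Sharpness

**Theorem 4.2.1** *There is an absolute constant $c>0$ with the following properties.*

1. *For all $\Delta\ge5$ and $0<\varepsilon<1$, there are a bipartite pattern $G$ of degree $\Delta$ and an $X^\circ\succeq0$ with unit diagonal for which the following holds. If $X\succeq0$ has unit diagonal and $X_{jl}$ lies between $(1-\varepsilon)X^\circ_{jl}$ and $X^\circ_{jl}$ on $G$, then $\operatorname{rank}X\ge c\Delta/\varepsilon$.*
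2. *For every $k$, there is a program on a bipartite pattern of degree $5$, with unit diagonal prescribed, $I$ feasible and $\|C\|_e=1$, in which every feasible matrix of rank at most $k$ has value at least $v^*+c/k$.*

**Proof:** Let $d=\lfloor(\Delta-1)/4\rfloor\ge\Delta/8$ and $N\ge1/\varepsilon$. Replace each vertex of the graph above by $d$ indices, and each edge by a full $d\times d$ block. Together with the diagonal, this is a bipartite pattern with at most $4d+1\le\Delta$ positions per row.

Assign the vector $e_a\otimes e_s$ to index $s$ of every vertex in cloud $a$, and let $X^\circ$ be the Gram matrix. Its blocks are $I_d$ on cloud edges and zero on cross edges.

Let $X=RR^T$ be as in the first part, with $\operatorname{rank}X$ columns. Let $R_u$ be the block of rows at vertex $u$. On a cloud edge, $R_uR_v^T$ is diagonal with entries at least $1-\varepsilon$, so every $R_u$ has rank $d$.

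Write $R_u=M_uV_u$, where $V_u$ has orthonormal rows, and put $\Pi_u=V_u^TV_u$. The rows of $M_u$ are unit vectors, so $|\det M_u|\le1$ by Hadamard's inequality. On cloud edges we therefore have $|\det V_uV_v^T|\ge(1-\varepsilon)^d$. The arithmetic-geometric mean inequality gives
$$\operatorname{trace}\Pi_u\Pi_v=\|V_uV_v^T\|^2\ge d(1-\varepsilon)^2.$$
Thus $\|\Pi_u-\Pi_v\|^2\le4\varepsilon d$. On cross edges, $\Pi_u\Pi_v=0$. Lemma 4.1.1 proves the first part with $c=c_1/8$.

For the second part, take $d=1$, $\varepsilon=c_1/(2k)$ and $N\ge1/\varepsilon$. Prescribe a unit diagonal and zeros on the cross edges. Let $\langle C,X\rangle$ be minus the mean of $X_{uv}$ over cloud edges. Then $\|C\|_e=1$, and $X^\circ$ attains $v^*=-1$.

For a feasible factor with $k$ columns, the projections $\Pi_u=r_ur_u^T$ satisfy
$$\|\Pi_u-\Pi_v\|^2=2(1-X_{uv}^2)\le4(1-X_{uv}).$$
A gap of at most $\varepsilon$ would give $k\ge c_1/\varepsilon=2k$, which is impossible. $\square$

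The first part shows that Corollary 2.3.3 is sharp up to a constant. It also applies to every semidefinite matrix agreeing on $G$ with $(1-\varepsilon)X^\circ+\varepsilon I$. By Lemma 2.4.1, those constraints are $(\varepsilon/2)$-stable. The rank bound of Theorem 2.3.2 is therefore sharp up to a constant, as is the first part of Theorem 2.4.2 on bipartite patterns.

Some margin is indispensable. Exact agreement with $X^\circ$ on $G$ forces rank $Nd$, which for fixed $d$ has order $\sqrt n$.

Maximum degree cannot be replaced by average degree. Take $N$ vertices, and join each pair $a<a'$ through a new vertex $w$. Prescribe a unit diagonal, $X_{wa}=0.9$ and $X_{wa'}=0$. These data have a completion $X\succeq0.1I$, and the average degree is below four. Every factor satisfies
$$|\langle r_a,r_{a'}\rangle|\le\|r_a-r_w\|<1/2.$$
The $N$ unit vectors $r_a$ are then at mutual distance greater than one, and a volume count gives $k\ge\log_3N$.

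# Chapter 5. Future Directions

For stably feasible constraints of bounded degree, exact feasibility needs only a bounded number of columns, and the least-squares merit function has no spurious second-order critical points. Exact optimality at bounded rank is impossible in general, by Theorem 4.2.1.

Three questions remain open here.

- We do not know whether the factor $\chi$ in Theorem 2.4.2 is needed. Our lower bound matches only when $\chi$ is bounded.
- If an additive error is allowed on each prescribed entry, the dependence on $\Delta$ might be logarithmic, still with no dependence on $n$.
- The algorithms have been neither implemented nor analyzed in floating point. A natural practical scheme would take Gauss-Newton steps on $\varphi$, in the spirit of [10], and use the step of Algorithm 3.1.1 whenever they stall. That step would play the role that negative curvature plays in trust-region methods [16]. The nearly infeasible instances of Gruber and Rendl [7], used as tests in [10], would be a demanding first experiment.

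# Bibliography

[1] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.

[2] A. Barvinok and M. Rudelson. When a system of real quadratic equations has a solution. arXiv:2106.08119, 2021.

[3] N. Boumal, V. Voroninski and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.

[4] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[5] A. H. Durfee. Neighborhoods of algebraic sets. *Trans. Amer. Math. Soc.* 276, 1983.

[6] J. Guélat and P. Marcotte. Some comments on Wolfe's "away step". *Math. Program.* 35, 1986.

[7] G. Gruber and F. Rendl. Computational experience with ill-posed problems in semidefinite programming. *Comput. Optim. Appl.* 21, 2002.

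[8] E. Hazan. Sparse approximate solutions to semidefinite programs. *LATIN*, 2008.

[9] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[10] S. Kruk. *High Accuracy Algorithms for the Solutions of Semidefinite Linear Programs*. PhD thesis, University of Waterloo, 2001.

[11] M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.* 145, 2014.

[12] L. Lovász, M. Saks and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.* 114/115, 1989.

[13] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[14] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[15] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

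[16] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.* 4, 1983.

[17] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[18] P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.

[19] A. M.-C. So, Y. Ye and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.* 33, 2008.

[20] T. Tang and K.-C. Toh. Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices. arXiv:2410.23849, 2024.

[21] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.* 30, 2020.
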